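# INTEGRABILITY OF THE LAGRANGE MULTIPLIER FOR UNILATERAL TRANSMISSION ACROSS A LIPSCHITZ CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbf R^2$ be divided into two Lipschitz domains by an interface $\Gamma$, and let $h\in L^2(\Omega)$. Consider the Poisson problem with right-hand side $h$, Neumann boundary conditions and a nonnegative jump across $\Gamma$. Its Lagrange multiplier is a priori only a measure. We prove that it is always an integrable function, and that it belongs to $L^p$ for
$$1<p<\frac{\pi}{2\arctan L}$$
near each interior point where $\Gamma$ is an $L$-Lipschitz graph. For large $L$ we construct an $L$-Lipschitz interface whose multiplier is not in $L^p$ for any $p>1+C/L$, so the order of this range is optimal. As an application, we examine the saddle points whose existence Frankel and Peypouquet assume in their domain decomposition method. These exist when $\Gamma$ is a closed curve with local Lipschitz constants less than $1$, and may fail to exist when the constant is large.

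## Introduction

Let $\Omega_1,\Omega_2\subset\mathbf R^2$ be Lipschitz domains with a common interface $\Gamma$. For $U=(u,v)\in H^1(\Omega_1)\times H^1(\Omega_2)$, set
$$J(U)=\frac12\int_{\Omega_1}|\nabla u|^2-\int_{\Omega_1}hu+\frac12\int_{\Omega_2}|\nabla v|^2-\int_{\Omega_2}hv,$$
and consider
$$(\mathcal P)\qquad \min\{J(U)\ :\ u\ge v\text{ on }\Gamma\}.$$
The interface acts as a semipermeable membrane [6]. The multiplier of the constraint is the *flux* $\sigma=\partial_nu=\partial_nv\ge0$, where $n$ points out of $\Omega_1$.

Frankel and Peypouquet [8, Section 5] solve $(\mathcal P)$ by a Lagrangian-penalization algorithm whose multipliers lie in $L^2(\Gamma)$. They prove strong convergence under the assumption that their Lagrangian has a saddle point, which amounts to $\sigma\in L^2(\Gamma)$. The variational formulation only provides a measure of finite energy. We ask whether this measure is a function, and how its integrability depends on $\Gamma$.

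Two bodies of work are close to this question.

**1. Unilateral problems.** For the Signorini problem on a single smooth domain, $H^2$ regularity goes back to Brézis [3]. Apel and Nicaise [1] describe the singularities on polygons. Ballard and Iurlano [2] obtain a pressure in $L^p$, for some $p>1$, when a Lipschitz indentor is pressed on an elastic half-plane. For two bodies, the multiplier is usually sought in $H^{-1/2}(\Gamma)$ (see [9]). These results do not cover a rough interface between two unknown functions. □

**2. Linear problems on Lipschitz domains.** Here $L^2$ estimates on the boundary hold for every Lipschitz constant. See Dahlberg [4], Jerison and Kenig [10] and, for transmission conditions, Escauriaza, Fabes and Verchota [7]. This would suggest that the assumption of [8] is always satisfied. □

We show that the flux is always a function, but that its integrability deteriorates as the interface becomes steeper. Write
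$$p_L=\frac{\pi}{2\arctan L},$$
so that $p_1=2$ and $p_L-1\sim 2/(\pi L)$ as $L\to+\infty$. Near an interior point where $\Gamma$ is an $L$-Lipschitz graph, $\sigma\in L^p$ for all $p<p_L$. For large $L$, this can fail for every $p>1+C/L$. To our knowledge both statements are new.

The first one rests on a simple observation: wherever the gradient jumps across $\Gamma$, both of its values are tangent to $\Gamma$. Its part in a cone transversal to $\Gamma$ therefore does not jump, and a Jacobian identity bounds the second derivatives on the set where the gradient lies in that cone. On the remaining set we use a complex power of the gradient as a Rellich field. Second-order estimates restricted to a range of gradients are familiar from degenerate equations in the plane [5, 11, 13]. Rellich identities with holomorphic fields are used for the mixed problem in [12], where the field depends on the position and the Lipschitz constant $1$ also appears.

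Section 1 introduces the flux and relates it to the saddle points. The integrability theorem is proved in Section 2, and the example showing its optimality is built in Section 3. Section 4 draws the consequences for the algorithm.

## 1. Preliminaries

Throughout, $\Omega_1,\Omega_2\subset\mathbf R^2$ are disjoint bounded Lipschitz domains. The interface $\Gamma\subset\partial\Omega_1\cap\partial\Omega_2$ is nonempty, is relatively open in both boundaries, and has finitely many components. We set $\Omega=\Omega_1\cup\Gamma\cup\Omega_2$ and take $h\in L^2(\Omega)$ with $\int_\Omega h=0$ and $\int_{\Omega_1}h<0$. Then $(\mathcal P)$ has a solution $U=(u,v)$ (see [8, Section 5]), whose gradient is unique by strict convexity.

We regard a pair as a function on $\Omega_1\cup\Omega_2$ and differentiate it separately on each side. Its jump is $AU=u_{|\Gamma}-v_{|\Gamma}$. Traces of $H^1$ functions belong to $L^q(\Gamma)$ for all $q<\infty$.

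The variations $(f,0)$ with $f\ge0$ on $\Gamma$, and $\pm(f,f)$, show that there is a nonnegative measure $\sigma$ on $\overline\Gamma$ such that
$$\int_{\Omega_1}(\nabla u\cdot\nabla f-hf)=\int f\,d\sigma=-\int_{\Omega_2}(\nabla v\cdot\nabla f-hf) \tag{1}$$
for all $f\in C_c^\infty(\mathbf R^2)$. Since points have zero capacity, $\sigma$ has no atoms and is carried by $\Gamma$. Its mass is $-\int_{\Omega_1}h$.

We write $\sigma\in L^p$ if $\sigma$ has a density in $L^p$ with respect to arc length. If this holds on $\Gamma$ for some $p>1$, then (1) extends to $H^1$ functions, and the variations $\pm U$ give
$$\sigma\,AU=0\ \text{ a.e. on }\Gamma,\qquad J(W)-J(U)=\frac12\|\nabla(W-U)\|_2^2+\int_\Gamma\sigma\,AW \tag{2}$$
for every pair $W$.

The Lagrangian of [8], with the penalization $P(g)=\|g^-\|_{L^2(\Gamma)}$ proposed there, is
$$\mathcal L(W,g,\mu,\nu)=J(W)+\langle\mu,AW-g\rangle+\nu P(g),\qquad g,\mu\in L^2(\Gamma),\quad\nu\in\mathbf R.$$

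**Proposition 1.** *The function $\mathcal L$ has a saddle point if, and only if, $\sigma\in L^2(\Gamma)$.*

**Proof.** At a saddle point, $W$ solves $(\mathcal P)$, and stationarity with respect to $W$ is (1) with $\sigma=-\mu$. Conversely, let $\sigma\in L^2(\Gamma)$. Since $\langle\sigma,g\rangle+\|\sigma\|_2P(g)\ge0$ for all $g$, (2) shows that $(U,AU,-\sigma,\|\sigma\|_2)$ is a saddle point. ■

The necessity part does not depend on the choice of $P$.

Let $L>0$. We say that $\Gamma$ has *slope at most $L$* at $z\in\overline\Gamma$ if there are orthonormal coordinates centered at $z$, a rectangle $Q=(-a,a)\times(-b,b)$ and an $L$-Lipschitz function $\varphi$ with $|\varphi|\le b/2$ such that one of the following holds:

- $Q\subset\Omega$, and $\Omega_1$, $\Gamma$, $\Omega_2$ are given in $Q$ by $y<\varphi(x)$, $y=\varphi(x)$, $y>\varphi(x)$, respectively;
- $\Omega\cap Q=Q\cap\{x>0\}$, and the same description holds in this half of $Q$.

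The first case occurs, for some $L$, at every point of $\Gamma$. The second describes an endpoint lying on a straight part of $\partial\Omega$.

## 2. Integrability of the flux

This section is devoted to the following result.

**Theorem 2.** *Assume that $\Gamma$ has slope at most $L$ at $z\in\overline\Gamma$, and let $1<p<p_L$. Then, on a neighborhood of $z$ in $\Gamma$, we have $\sigma\in L^p$, and the traces of $u$ and $v$ belong to $W^{1,p}$. In particular, $\sigma\in L^1(\Gamma)$ for every interface as in Section 1.*

We work in a rectangle $Q$ cut by the graph $\Gamma$ of $\varphi$ into a lower part $Q_1$ and an upper part $Q_2$. A *local solution* is a pair with $u\ge v$ on $\Gamma$ that minimizes the energy in $Q$ among such pairs having the same trace on $\partial Q$. Its flux is defined by (1) with $f\in C_c^\infty(Q)$.

In Lemmas 3 to 5, $U$ is a local solution and **$\varphi$ is smooth**, with $|\varphi'|\le L$. The estimates will not involve the higher derivatives of $\varphi$.

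**Lemma 3.** *For every $Q'\Subset Q$ we have $U\in H^2(Q_i\cap Q')$, $i=1,2$. Almost everywhere on $\Gamma$, $\nabla u\cdot n=\nabla v\cdot n=\sigma\ge0$, and either $\nabla u=\nabla v$ or both vectors are tangent to $\Gamma$.*

**Proof.** The regularity follows from the classical method of translations (compare [3]). Flatten $\Gamma$ by $(x,y)\mapsto(x,y-\varphi(x))$. Let $D_\tau$ be the horizontal difference quotient and let $\eta$ be a cutoff. For small $t>0$, the pair $U+tD_{-\tau}(\eta^2D_\tau U)$ is a combination of translates of $U$ with nonnegative coefficients, which are the same on both sides. It is therefore admissible, and the variational inequality bounds $\eta D_\tau\nabla U$ in $L^2$. The equation $-\Delta U=h$ controls the remaining second derivative.

Green's formula now identifies $\sigma$, and the variations $\pm\eta U$ give $\sigma(u-v)=0$. The function $u-v\in W^{1,2}_{\rm loc}(\Gamma)$ has zero tangential derivative a.e. on its zero set. Hence $\nabla u=\nabla v$ a.e. on $\{\sigma>0\}$. On $\{\sigma=0\}$ both gradients are tangent. ■

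All tangent vectors belong to the double sector
$$\Sigma_L=\{\xi\in\mathbf R^2:\ |\xi_2|\le L|\xi_1|\}.$$
Let $E=\{\nabla U\notin\Sigma_L\}\subset Q_1\cup Q_2$. The next estimate is the key point.

**Lemma 4.** *For every nonnegative $\eta\in C_c^\infty(Q)$,*
$$\int_E\eta^2|D^2U|^2\le2\int_Q\eta^2h^2+16\int_Q|\nabla\eta|^2|\nabla U|^2. \tag{3}$$

**Proof.** Let $B:\mathbf R^2\to\mathbf R$ be Lipschitz and vanish on $\Sigma_L$. By Lemma 3, $B(\nabla u)$ and $B(\nabla v)$ have the same trace on $\Gamma$, so
$$B(\nabla U)\in H^1_{\rm loc}(Q). \tag{4}$$
Fix $M>L$. By (4), the function
$$w=\operatorname{sgn}(U_y)\,(|U_y|-M|U_x|)^+$$
belongs to $H^1_{\rm loc}(Q)$. Choose also a Lipschitz function $B$ that vanishes on $\Sigma_L$ and equals $\xi_1$ outside $\Sigma_M$. Then
$$\int_Q d\big(B(\nabla U)\big)\wedge d(\eta^2w)=0.$$

Let $E_M=\{w\ne0\}$. Almost everywhere outside $E_M$ we have $d(\eta^2w)=0$. Almost everywhere in $E_M$ we have $d(B(\nabla U))=dU_x$, and $dw-dU_y$ is a multiple of $dU_x$. Consequently,
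$$\int_{E_M}\eta^2\det D^2U=-2\int_{E_M}\eta w\,dU_x\wedge d\eta.$$
Since $|D^2U|^2=h^2-2\det D^2U$ and $|w|\le|\nabla U|$, we obtain
$$\int_{E_M}\eta^2|D^2U|^2\le\int_Q\eta^2h^2+4\int_{E_M}\eta|\nabla\eta||\nabla U||D^2U|.$$
Young's inequality gives (3) with $E_M$ in place of $E$. It remains to let $M$ decrease to $L$. ■

**Lemma 5.** *Let $1<p<p_L$ and $Q'\Subset Q$. There is a constant $C$, depending only on $p,L,Q,Q'$, such that*
$$\|\nabla u\|_{L^p(\Gamma\cap Q')}+\|\nabla v\|_{L^p(\Gamma\cap Q')}\le C\big(\|\nabla U\|_{L^2(Q)}+\|h\|_{L^2(Q)}\big).$$

**Proof.** By homogeneity we may assume that the sum in parentheses is at most $1$. Identify $\mathbf R^2$ with $\mathbf C$, set $\theta=\arctan L$, and choose $\theta'>\theta$ with $p\theta'<\pi/2$. On the sector $S=\{|\arg\xi|\le\theta'\}$ define
$$V(\xi)=ie^{-i\theta}\xi^p.$$
On $-S$ define $V(\xi)=-\overline{V(-\bar\xi)}$. Extend $V$ to a positively $p$-homogeneous map that is smooth away from $0$. It is of class $C^1$, and it is holomorphic near $\Sigma_L\setminus\{0\}$.

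The normals to $\Gamma$ have the form $n=ie^{i\beta}$ with $|\beta|\le\theta$. Let $\xi=|\xi|e^{i\alpha}\in S\setminus\{0\}$, with $|\alpha|\le\theta'$, satisfy $\xi\cdot n\ge0$. Then $\alpha\ge\beta$, so that
$$-p\theta\le p\alpha-\beta-\theta\le p\theta'.$$
It follows that
$$V(\xi)\cdot n=|\xi|^p\cos(p\alpha-\beta-\theta)\ge|\xi|^p\cos p\theta'.$$
By reflection, the same lower bound holds on $-S$. Outside $S\cup(-S)$ we have $|\xi|\le C(|\xi_2|-L|\xi_1|)^+$. Setting $w=(|U_y|-L|U_x|)^+$ and using $\nabla u\cdot n\ge0$, we conclude that
$$|\nabla u|^p\le C\,V(\nabla u)\cdot n+Cw^p\qquad\text{a.e. on }\Gamma. \tag{5}$$
By (3) and (4), $w$ is bounded in $H^1_{\rm loc}(Q)$. Its trace is thus bounded in $L^p_{\rm loc}(\Gamma)$.

Where $V$ is holomorphic, we have $\operatorname{div}V(\nabla u)=\operatorname{Re}V'(\nabla u)\,\Delta u$. Therefore
$$|\operatorname{div}V(\nabla u)|\le C|\nabla u|^{p-1}F,\qquad F=|h|+\mathbf 1_E|D^2U|,$$
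and $F$ is bounded in $L^2_{\rm loc}(Q)$ by (3). Let $\eta\ge0$ be a cutoff. By Lemma 3, $\eta V(\nabla u)\in W^{1,1}(Q_1)$, so the divergence theorem and (5) give
$$\int_\Gamma\eta|\nabla u|^p\le C+C\int_{Q_1}\big(\eta|\nabla u|^{p-1}F+|\nabla\eta||\nabla u|^p\big). \tag{6}$$
Since $\nabla v\cdot n\ge0$ too, the same estimate holds for $v$ on $Q_2$. For $p\le2$ the right-hand side is bounded, and the proof is complete.

Now let $p>2$. By induction, we may assume the lemma for $p_0=\max\{2,p-\frac12\}$. In view of (6), it suffices to bound $\nabla U$ in $L^q_{\rm loc}(Q)$ for $q=2p-2$, which satisfies $p_0<q<2p_0$. The Cauchy–Pompeiu formula for $\eta(u_x-iu_y)$ gives
$$\eta|\nabla u|(z)\le C\int_\Gamma\frac{\eta|\nabla u|}{|z-\zeta|}\,ds(\zeta)+C\int_{Q_1}\frac{|h|+|\nabla u|}{|z-\zeta|}\,d\zeta.$$
The last term is bounded in $L^q(Q)$ by Young's convolution inequality. For the first one, take $\kappa\in(1/p_0,2/q)$. Hölder's inequality bounds it by
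$$C\Big(\int_\Gamma(\eta|\nabla u|)^{p_0}|z-\zeta|^{-\kappa p_0}\,ds(\zeta)\Big)^{1/p_0}.$$
This is bounded in $L^q(Q)$ by Minkowski's inequality, because $\kappa q<2$. The same argument applies to $v$. ■

We can now remove the smoothness assumption.

**Proof of Theorem 2.** If $z$ is an endpoint, reflect $U$ and $h$ evenly across $\{x=0\}$. This produces a local solution for the graph of $\varphi(|x|)$, since each half of a competitor yields a competitor for $(\mathcal P)$. It thus suffices to treat a local solution in $Q$.

Mollification gives smooth $L$-Lipschitz functions $\varphi_k$, with $|\varphi_k|\le b/2$, such that $\varphi_k\to\varphi$ uniformly and $\varphi_k'\to\varphi'$ a.e. Take $\chi\in C_c^\infty(-b,b)$ equal to $1$ on $[-b/2,b/2]$, and set
$$T_k(x,y)=\big(x,\ y+\chi(y)(\varphi_k(x)-\varphi(x))\big).$$
For large $k$, these maps are uniformly bi-Lipschitz from $Q$ onto $Q$. They send $\Gamma$ to the graph $\Gamma_k$ of $\varphi_k$, and $DT_k\to I$ a.e.

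Define $h_k$ by $(h_k\circ T_k)\det DT_k=h$. Let $U_k=(u_k,v_k)$ be the local solution for $\Gamma_k$ and $h_k$ having the same trace on $\partial Q$ as $U\circ T_k^{-1}$, and let $\sigma_k$ be its flux. Then $\widehat U_k=U_k\circ T_k$ minimizes
$$\int_Q\Big(\frac12G_k\nabla W\cdot\nabla W-hW\Big),\qquad G_k=(\det DT_k)\,DT_k^{-1}DT_k^{-T},$$
over the convex set on which $U$ minimizes the original energy. Adding the two variational inequalities, we find
$$\|\nabla(\widehat U_k-U)\|_2\le C\|(G_k-I)\nabla U\|_2\to0.$$
Hence $\widehat U_k\to U$ in $H^1(Q_1)\times H^1(Q_2)$.

By (1) and a change of variables, $\sigma_k\to\sigma$ as distributions in $Q$. Moreover, $u_k(x,\varphi_k(x))\to u(x,\varphi(x))$ in $L^2(-a,a)$, and likewise for $v$. Lemma 5 gives local $L^p$ bounds, independent of $k$, for $\sigma_k$ and for the derivatives of these traces. Since $p>1$, the bounds pass to the limit.

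Finally, $p_L>1$ for every $L$, so the finite measure $\sigma$ is absolutely continuous near each point of $\Gamma$. Thus $\sigma\in L^1(\Gamma)$. ■

## 3. Optimality for steep interfaces

We now show that the range of exponents must shrink at the rate given by Theorem 2.

**Theorem 6.** *Let $\Omega=(0,1)\times(-2,2)$ and $h=\mathbf 1_{\{y>1\}}-\mathbf 1_{\{y<-1\}}$. There are absolute constants $L_0$ and $C$ with the following property. For every $L\ge L_0$ there is an interface $\Gamma$ joining $(0,0)$ to $(1,0)$, horizontal near its ends and an $L$-Lipschitz graph in rotated coordinates, such that $\sigma\notin L^p(\Gamma)$ for every $p>1+C/L$.*

The idea is to fold the interface into thin overlapping layers over the gaps of a Cantor set. These layers are hard to cross, and only a fraction $O(1/L)$ of the flux escapes through them at each generation.

**The interface.** Let $\rho=10^{-3}$. Starting from $[0,1]$, replace each interval by its two end subintervals of relative length $\rho$, called its children. Denote by $\mathcal I_n$ the resulting family of $2^n$ intervals of length $\rho^n$, and by $K$ the limit set. Put $\delta=d(\cdot,K)$.

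Let $j\ge2$ be an integer and $\varepsilon\in(0,\frac12]$, both to be chosen. Define
$$s(t)=\tfrac12\delta(t)\sin\big(100\log\delta(t)\big)\qquad\text{for }t\in[\rho^j,1-\rho^j]\setminus K,$$
and $s(t)=0$ otherwise. The function $s$ is $51$-Lipschitz. Let $\Gamma$ be the curve
$$\gamma(t)=\big(t+s(t),\ \varepsilon s(t)\big),\qquad0<t<1.$$
We have $x-y/\varepsilon=t$ along $\Gamma$, and $|\gamma'|\le78$. Hence $\Gamma$ is a graph over the direction $(\varepsilon,-1)$, with Lipschitz constant at most $L=100/\varepsilon$. It is horizontal near its ends, so it divides $\Omega$ into two Lipschitz domains. Let $\Omega_1$ be the one adjacent to the bottom side. Then $\sigma(\Gamma)=1$, and Theorem 2 gives $\sigma\in L^p(\Gamma)$ for some $p>1$ depending on $\varepsilon$.

We identify $a\in\mathbf R$ with $(a,0)$. Since $|s|\le\delta/2$, the numbers $t$ and $t+s(t)$ lie in the same gap of $K$ when $t\notin K$, and
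$$|y|\le\varepsilon\delta(x)\ \text{ on }\Gamma,\qquad \tfrac12|t-a|\le|\gamma(t)-a|\le2|t-a|\ \text{ for }a\in K. \tag{7}$$
For $W\subset[0,1]$ we abbreviate $\sigma(\gamma(W))$ to $\sigma(W)$. Unless otherwise stated, the constants below are absolute.

**The stream function.** Let $H(y)=\min\{1,2-|y|\}$, so that $h=-H'$. By (1), the field $\nabla U-(0,H)$, extended by zero, is divergence-free in $\mathbf R^2$. Hence there is $\psi\in x+H_0^1(\Omega)$ with
$$\psi_x=U_y+1-H,\qquad\psi_y=-U_x.$$

**Lemma 7.** *The function $\psi$ is continuous on $\overline\Omega$, and $\psi(\gamma(t))=\sigma([0,t])$. If $\zeta\in H_0^1(\Omega)\cap C(\overline\Omega)$ and $(\psi+\zeta)\circ\gamma$ is nondecreasing, then*
$$\int_\Omega\nabla\psi\cdot\nabla\zeta\ge0. \tag{8}$$

**Proof.** For smooth $f$ supported in $\{|y|<1\}$, equation (1) and Stokes' formula give
$$\int f\,d\sigma=\int_{\Omega_1}d\psi\wedge df=f(1,0)-\int_0^1(\psi\circ\gamma)\,d(f\circ\gamma).$$
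Since $f\circ\gamma$ can be any smooth function of $t$, this identifies the trace of $\psi$ on $\Gamma$.

For $\zeta\in H_0^1(\Omega)$ we have $\int_\Omega(1-H)\zeta_x=0$, whence
$$\int_\Omega\nabla\psi\cdot\nabla\zeta=\int_{\Omega_1\cup\Omega_2}d\zeta\wedge dU. \tag{9}$$
In particular, $\psi$ is harmonic in each of the Lipschitz domains $\Omega_i$. Its boundary values are continuous, so $\psi\in C(\overline\Omega)$.

Let $\tilde v\in H^1(\Omega)$ extend $v$, and let $g=(u-\tilde v)^+$ on $\Omega_1$. The pair $(u-g,v)$ belongs to $H^1(\Omega)$, so (9) equals $\int_{\Omega_1}d\zeta\wedge dg$. Approximate $g$ in $H^1(\Omega_1)$ by nonnegative Lipschitz functions $g_k$. The hypothesis on $\zeta$ gives
$$\int_{\Omega_1}d\zeta\wedge dg_k=\int_0^1(g_k\circ\gamma)\,d(\zeta\circ\gamma)\ge-\int_\Gamma g_k\,d\sigma.$$
The right-hand side tends to $-\int_\Gamma\sigma\,AU$, which is $0$ by (2). ■

**Comparison functions.** Let $c$ be the Cantor function of $K$, extended by $0$ to the left and by $1$ to the right. It is Hölder continuous, with some exponent $\alpha>0$. Let $m(x,y)$ be the average of $c$ over $[x-|y|,x+|y|]$, with $m(x,0)=c(x)$. Then
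$$|\nabla m|\le\frac{c(x+|y|)-c(x-|y|)}{|y|},\qquad\text{so}\qquad\int_{\mathbf R}|\nabla m|^2dx\le C|y|^{\alpha-1}.$$
Thus $m$ is continuous and belongs to $H^1_{\rm loc}(\mathbf R^2)$.

For $I=[a_I,a_I+r]\in\mathcal I_n$, put
$$m_I(x,y)=m\Big(\frac{x-a_I}r,\frac yr\Big),\qquad c_I(t)=c\Big(\frac{t-a_I}r\Big).$$
The function $c_I$ is constant on each gap of $K$, so (7) gives $m_I\circ\gamma=c_I$.

Take $I=[\rho-\rho^2,\rho]$ and set
$$\tilde\psi=H(y)\,m_I\big(x,\min\{|y|,\rho/2\}\big)+(1-H(y))\,x.$$
This function equals $x$ on $\partial\Omega$, and $\tilde\psi\circ\gamma=c_I$. Applying (8) to $\zeta=\tilde\psi-\psi$, we get
$$\|\nabla\psi\|_2\le\|\nabla\tilde\psi\|_2=:C_0, \tag{10}$$
where $C_0$ depends neither on $\varepsilon$ nor on $j$.

For an interval $W=[t_-,t_+]\subset[0,1]$, define the truncation
$$\psi_W=\min\big\{(\psi-\psi(\gamma(t_-)))^+,\ \sigma(W)\big\}.$$
Along $\Gamma$, it equals $0$ before $W$ and $\sigma(W)$ after $W$. The next lemma measures the cost of crossing the folds.

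**Lemma 8.** *Let $t_0\in(\rho^j,1-\rho^j)\setminus K$ and $\delta_0=\delta(t_0)$. If $W$ contains $t_0$ and has length at most $\delta_0/20$, then*
$$\sigma(W)^2\le40\,\varepsilon\int_T|\nabla\psi_W|^2,\qquad T=\{|x-t_0|\le\delta_0/20,\ |y|\le2\varepsilon\delta_0\}.$$

**Proof.** On $[t_0-0.3\delta_0,\,t_0-0.1\delta_0]$ we have $0.7\delta_0\le\delta\le1.3\delta_0$, and $\delta$ is affine with slope $\pm1$ on at least half of this interval. Therefore $100\log\delta$ varies there by at least $100/13>2\pi$. So the sine equals $1$ at some point $t_1$ of the interval, and
$$t_1+s(t_1)\ge t_0-0.3\delta_0+0.35\delta_0=t_0+\delta_0/20.$$
Similarly, there is $t_2\ge t_0+0.1\delta_0$ with $t_2+s(t_2)\le t_0-\delta_0/20$.

It follows that every vertical line meeting $T$ intersects $\Gamma$ both before and after $W$. By (7), these intersections lie in $T$. Thus $\psi_W$ takes the values $0$ and $\sigma(W)$ on each vertical section of $T$, and
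$$\sigma(W)^2\le4\varepsilon\delta_0\int|\partial_y\psi_W|^2dy$$
on almost every such section. Integration in $x$ gives the result. ■

For $n\ge j$, let $\mathcal J_n$ consist of the intervals of $\mathcal I_n$ that are not contained in $[0,\rho^j]\cup[1-\rho^j,1]$. For $I\in\mathcal J_n$ and $r=\rho^n$, set
$$I^*=[a_I-2r,\ a_I+2r],\qquad B_I=B(a_I,5r),\qquad e_I=\|\nabla\psi\|_{L^2(B_I)}.$$
Distinct intervals of $\mathcal I_n$ are at least $998r$ apart. Hence the intervals $I^*$ are disjoint and contained in $(\rho^j,1-\rho^j)$, and $B_I\subset\Omega$.

**Lemma 9.** *Let $I\in\mathcal J_n$ have children $I'$ and $I''$. Then*

(i) $\sigma(I^*)-\sigma(I'^*)-\sigma(I''^*)\le C\varepsilon\,e_I$;

(ii) $e_{I'}\le\frac18e_I+C\sigma(I^*)$, *and the same holds for* $I''$.

**Proof.** We first claim that every interval $W\subset I^*$ satisfies
$$\int_{B(a_I,4r)}|\nabla\psi_W|^2\le C\sigma(W)\,e_I. \tag{11}$$
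Let $\eta$ equal $1$ on $B(a_I,4r)$ and vanish outside $B_I$, with $0\le\eta\le1$ and $|\nabla\eta|\le1/r$. Set
$$\zeta=\eta\,\big(\sigma(W)m_I-\psi_W\big).$$
On $\gamma(I^*)$ we have $\eta=1$ by (7), while on the rest of $\Gamma$ the second factor vanishes. Hence
$$(\psi+\zeta)\circ\gamma=(\psi-\psi_W)\circ\gamma+\sigma(W)c_I,$$
which is nondecreasing. Inequality (8) then gives
$$\int\eta|\nabla\psi_W|^2\le\sigma(W)\,e_I\big(\|\nabla m_I\|_{L^2(B_I)}+\|\nabla\eta\|_2\big).$$
The last factor is bounded by scale invariance, and (11) follows.

To prove (i), observe that $\rho r\le\delta\le2r$ on $I^*\setminus(I'^*\cup I''^*)$. Cut the closure of this set into a bounded number of intervals $W$ of length at most $\rho r/20$. Lemma 8 applies to each of them, with $T\subset B(a_I,4r)$. Together with (11), it yields $\sigma(W)\le C\varepsilon e_I$. Summing, we obtain (i).

To prove (ii), write $I^*=[t_-,t_+]$ and put
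$$w_+=(\psi-\psi(\gamma(t_+)))^+,\qquad w_-=(\psi(\gamma(t_-))-\psi)^+.$$
Then $|\nabla\psi|^2=|\nabla\psi_{I^*}|^2+|\nabla w_+|^2+|\nabla w_-|^2$. By (7), both $w_+$ and $w_-$ vanish on $\Gamma\cap B(a_{I'},r/2)$.

Let $w$ be either of them, and let $D(\tau)=\int_{B(a_{I'},\tau)}|\nabla w|^2$ for $\tau<r/2$. Apply (8) to $\pm\chi w$, where $\chi$ is a radial cutoff. This shows that $D(\tau)=\int_{\partial B(a_{I'},\tau)}w\,\partial_\tau w$ for almost every $\tau$. Each of these circles meets $\Gamma$, and so contains a zero of $w$. By Wirtinger's inequality, the $L^2$ norm of $w$ on the circle is at most $2\tau$ times that of its tangential derivative. Therefore $D(\tau)\le\tau D'(\tau)$, which means that $D(\tau)/\tau$ is nondecreasing.

Compare the radii $5\rho r$ and $r/2$, and use (11) with $W=I^*$. We find
$$e_{I'}^2\le C\sigma(I^*)e_I+10\rho\,e_I^2.$$
Since $10\rho=1/100$, Young's inequality gives (ii). ■

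**Proof of Theorem 6.** Define
$$S_n=\sum_{I\in\mathcal J_n}\sigma(I^*),\qquad E_n=\sum_{I\in\mathcal J_n}e_I.$$
We first choose $j$ so that $S_j\ge\frac12$ for all small $\varepsilon$.

For $4\rho^j<\tau<\frac12$, consider the half-circle in $\Omega$ with center $0$ and radius $\tau$. At its ends, $\psi=0$. By (7), it meets $\Gamma$ at a point where $\psi\ge\sigma([0,2\rho^j])$. Apply the Cauchy–Schwarz inequality on the half-circle and integrate with respect to $d\tau/\tau$. By (10),
$$\sigma([0,2\rho^j])^2\,\log\frac1{8\rho^j}\le\pi C_0^2.$$
The same holds at the other end of $\Gamma$. Fix $j$, independently of $\varepsilon$, so that these two end pieces carry a total flux of at most $\frac14$.

The set $\{t\in[0,1]:\delta(t)\ge\rho^j\}$ can be cut into a fixed number of intervals to which Lemma 8 applies. By (10), it carries a flux of at most $C\sqrt\varepsilon$, which is less than $\frac14$ for small $\varepsilon$. Every remaining point belongs to $I^*$ for some $I\in\mathcal J_j$. Thus $S_j\ge\frac12$, while $E_j\le2^jC_0$.

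Summing the inequalities of Lemma 9 gives, for some absolute constant $C_1$,
$$S_{n+1}\ge S_n-C_1\varepsilon E_n,\qquad E_{n+1}\le\tfrac14E_n+C_1S_n.$$
Set $M=\max\{4C_1,2^{j+1}C_0\}$ and $C_2=C_1M$, and assume $C_2\varepsilon\le\frac12$. We have $E_j\le MS_j$. If $E_n\le MS_n$, then
$$S_{n+1}\ge(1-C_2\varepsilon)S_n\ge\tfrac12S_n,\qquad E_{n+1}\le\tfrac12MS_n\le MS_{n+1}.$$
By induction, $S_n\ge\frac12(1-C_2\varepsilon)^{n-j}$ for all $n\ge j$.

On the other hand, the arcs $\gamma(I^*)$ with $I\in\mathcal J_n$ have total length at most $C\,500^{-n}$. If $\sigma\in L^p(\Gamma)$ with $p>1$, Hölder's inequality gives
$$S_n\le C\|\sigma\|_p\,500^{-n(1-1/p)}.$$
Letting $n\to+\infty$, we deduce
$$\Big(1-\frac1p\Big)\log500\le-\log(1-C_2\varepsilon)\le2C_2\varepsilon.$$
Hence $1-1/p\le C_2\varepsilon/3\le1/6$, and so $p\le1+C_2\varepsilon=1+100C_2/L$. ■

**Remark 10.** The arcs used above stay in a compact subset of $\Gamma$, and $h$ vanishes near $\Gamma$. The loss of integrability is therefore caused neither by the endpoints nor by roughness of the data.

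## 4. Application to domain decomposition

We return to the algorithm of [8], with exact primal steps. Given $w^{k-1}=(U^{k-1},g^{k-1},\mu^{k-1},\nu^{k-1})$, it first computes
$$\tilde\mu^k=\mu^{k-1}+\lambda_k(AU^{k-1}-g^{k-1}),\qquad\tilde\nu^k=\nu^{k-1}+\lambda_kP(g^{k-1}).$$
It then takes for $(U^k,g^k)$ the minimizer of
$$\mathcal L(W,g,\tilde\mu^k,\tilde\nu^k)+\frac1{2\lambda_k}\big(\|W-U^{k-1}\|_{H^1}^2+\|g-g^{k-1}\|_2^2\big),$$
and finally sets
$$\mu^k=\mu^{k-1}+\lambda_k(AU^k-g^k),\qquad\nu^k=\nu^{k-1}+\lambda_kP(g^k).$$
We assume that $\nu^0\ge0$ and
$$0<\underline\lambda\le\lambda_k\le\overline\lambda<\min\Big\{\frac1{\sqrt2\|A\|},\frac1{\sqrt3}\Big\}.$$
(The bound is printed with a maximum in [8]. The minimum is what makes both coefficients in [8, Lemma 2] positive.)

**Theorem 11.** *Assume that $\Gamma$ has slope at most $L$ at every point of $\overline\Gamma$.*

(i) *If $L<1$, then $\mathcal L$ has a saddle point, and $(U^k)$ converges strongly in $H^1(\Omega_1)\times H^1(\Omega_2)$ to a solution of $(\mathcal P)$.*

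(ii) *For every sufficiently large $L$, there are data for which $\mathcal L$ has no saddle point.*

(iii) *For any $L$ and any $0<r<\min\{\frac12,\frac2\pi\arctan\frac1L\}$,*
$$\frac1k\sum_{i=1}^k\|\nabla(U^i-U)\|_2^2=O(k^{-2r}).$$

**Proof.** By Theorem 2 and the compactness of $\overline\Gamma$, we have $\sigma\in L^p(\Gamma)$ for all $p<p_L$. If $L<1$ we can take $p=2$, and Proposition 1 provides a saddle point. It is proved in [8, Theorem 7 and Section 5] that $(U^k)$ converges strongly to a solution whenever a saddle point exists. This gives (i). Item (ii) follows from Theorem 6 and Proposition 1.

For (iii), we combine inequality (12) and identity (10) of [8] with the last two estimates in the proof of [8, Lemma 2]. None of these requires a saddle point. They give, for every $w=(W,g,\mu,\nu)$ and in the product norm,
$$\|w^i-w\|^2-\|w^{i-1}-w\|^2+2\lambda_i\big[\mathcal L(U^i,g^i,\mu,\nu)-\mathcal L(W,g,\tilde\mu^i,\tilde\nu^i)\big]\le0. \tag{12}$$

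Since $1-1/p_L=\frac2\pi\arctan\frac1L$, we can choose $1<q<p<\min\{2,p_L\}$ with $1/q-1/p\ge r$. For $R\ge1$, let $\sigma_R$ be the multiple of $\min\{\sigma,R\}$ that has the same integral as $\sigma$. The normalizing factor is $1+O(R^{1-p})$, so
$$\|\sigma_R\|_2^2\le CR^{2-p},\qquad\|\sigma-\sigma_R\|_q\le CR^{1-p/q}.$$
Moreover, $\sigma_R\,AU=0$ by (2).

Take $w=(U,AU,-\sigma_R,\|\sigma_R\|_2)$ in (12). By (2), the bracket is at least
$$\frac12\|\nabla(U^i-U)\|_2^2+\int_\Gamma(\sigma-\sigma_R)\,A(U^i-U).$$
As $\sigma-\sigma_R$ has zero mean, the trace and Poincaré inequalities bound this from below by
$$\frac14\|\nabla(U^i-U)\|_2^2-C\|\sigma-\sigma_R\|_q^2.$$
Summing (12) over $i\le k$, we obtain
$$\sum_{i=1}^k\|\nabla(U^i-U)\|_2^2\le C\big(R^{2-p}+kR^{2-2p/q}\big).$$
The choice $R=k^{1/p}$ proves (iii). ■

**Remark 12.** A closed $C^1$ interface has arbitrarily small slope at each point. Its flux therefore belongs to $L^p(\Gamma)$ for all $p<\infty$, and (i) applies. We have not determined the exact critical exponent for a given $L$. In particular, the threshold for the existence of saddle points is only located between $L=1$ and an absolute constant. All the arguments above are two-dimensional.
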